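\documentclass[12pt,twoside,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\smax}{smax}

\begin{document}

\title[Complexity of descent methods]{The iteration complexity of line search descent methods for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent {\bf Abstract.}
We determine, up to logarithmic factors, how many iterations a descent method needs on a vector optimization problem with $m$ smooth and strongly convex objectives of condition number $\kappa$. The methods considered never increase an objective, build their directions from information at the iterates, and choose stepsizes of finite precision by an arbitrary line search. The answer is
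\[
\min\{\kappa,\ m+m^{1/6}\sqrt{\kappa}\}.
\]
In particular, for $m\leq\kappa^{3/5}$, the requirement of decreasing all objectives multiplies the optimal single-objective complexity by the sixth root of their number. The upper bound is attained by a new method with sufficient descent directions and a Wolfe-type line search. The lower bound holds for every rule for the search direction, including conjugate gradient, quasi-Newton and Newton directions.

\noindent {\bf Keywords.}
Vector optimization; Descent method; Conjugate gradient direction; Line search strategy; Iteration complexity; Lower bound}

\section{Introduction}

We begin with the minimization of one function $f:\R^n\to\R$ which is $\mu$-strongly convex and has an $L$-Lipschitz gradient. A line search descent method produces iterates
\begin{equation}\label{iter}
x^{k+1}=x^k+\alpha_kd^k,\quad k\geq0,
\end{equation}
along which $f$ does not increase. Let $\kappa=L/\mu$. Steepest descent reduces the error by a constant factor in $O(\kappa)$ iterations, while the conjugate gradient method does so in $O(\sqrt\kappa)$ iterations when $f$ is quadratic. The order $\sqrt\kappa$ is the best possible \cite{NY}, and suitable line search descent methods attain it for every such $f$ \cite{BLS,NGGD}. For one objective, then, descent costs nothing.

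Our subject is the vector optimization problem
\begin{equation}\label{vop}
\text{minimize}_K\quad F(x)=(f_1(x),\dots,f_m(x)),\quad x\in\R^n,
\end{equation}
with $K=\R^m_+$. Any finitely generated ordering cone reduces to this case. A descent method must now satisfy $F(x^{k+1})\preceq_KF(x^k)$, so no objective may increase at any iteration.

The steepest descent direction $v(x)$ for \eqref{vop} was studied in \cite{FS,GS}. Lucambio P\'erez and Prudente \cite{LP} introduced the conjugate gradient directions
\begin{equation}\label{cg}
d^k=\begin{cases}v(x^k),&\text{if }k=0,\\ v(x^k)+\beta_kd^{k-1},&\text{if }k\geq1.\end{cases}
\end{equation}
Many choices of $\beta_k$ have followed; see \cite{LP2} for a recent account. Bai, Chen and Liu \cite{BCL} gave a nonnegative parameter of Polak-Ribi\`ere-Polyak type that yields sufficient descent whatever the stepsizes are, and obtained global convergence under both the Wolfe and the Armijo strategy. The purpose of these methods is to be faster than steepest descent. However, the linear rates that we know for descent methods on this class, such as those in \cite{FVV,CYZ}, do not improve on the order $\kappa$.

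Accelerated rates that are independent of $m$ are available for methods of a different kind \cite{TFY,SP,CTY}. These evaluate the Jacobian at extrapolated points, where objectives may have increased. The monotone variants in \cite{NFY} also use Jacobians at such auxiliary points. As for lower bounds, those in \cite{Sam} come from embedding a single-objective problem and do not grow with $m$.

We ask how fast a descent method can be when both the direction and the stepsize strategy are chosen in the best way. Theorem \ref{main} shows that, up to logarithmic factors, the number of iterations required is
\begin{equation}\label{three}
\begin{cases}
m^{1/6}\sqrt\kappa,&\text{if }m\leq\kappa^{3/5},\\
m,&\text{if }\kappa^{3/5}\leq m\leq\kappa,\\
\kappa,&\text{if }m\geq\kappa.
\end{cases}
\end{equation}

The difficulty is that one objective can cut a long step short, and it may be a different objective each time. Our method keeps an affine model of each objective and pays an exponentially increasing price for the error of this model. The price keeps the gradient of the model near the current gradient, so that a shortened step gives a definite amount of information on the solution. The lower bound shows that some model error cannot be avoided, and uses this error to conceal sharp bends in randomly chosen objectives.

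Several ingredients come from earlier work. Aggregated linearizations and localization sets are used in bundle and level methods \cite{Kiw,Lan}. The logarithmic function in our subproblem goes back to the method of centers \cite{Hua}. Moving weight from the previous gradient to the new one is a form of gradient extrapolation \cite{LZ}. The lower bound uses smoothed versions \cite{GN} of the maximum function of \cite{NY}, placed on random directions as in \cite{WS,CDHS}. To our knowledge, the pricing of the model errors, the concealment of the bends and the resulting exponent $1/6$ are new.

Section 2 fixes the notation and the class of methods. Section 3 describes the new method and its basic properties, and Section 4 bounds its complexity. The matching lower bound is proved in Section 5. Section 6 concludes.

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Euclidean inner product and norm, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz continuous. Throughout, $K=\R^m_+$, so $\preceq_K$ is the componentwise order. If the dual of an ordering cone is generated by $w_1,\dots,w_m$, our results apply to the functions $\langle w_i,F\rangle$.

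\begin{assumption}\label{ass}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\R^n$, and $\kappa=L/\mu\geq2$.
\end{assumption}

Let
\[
h(x,d)=\max_i\langle\nabla f_i(x),d\rangle,\qquad v(x)=\mathop{\arg\min}_{d\in\R^n}\Big\{h(x,d)+\frac12\Vert d\Vert^2\Big\}.
\]
Then $-v(x)$ is a convex combination of the gradients, $h(x,v(x))=-\Vert v(x)\Vert^2$, and $x$ is Pareto critical exactly when $v(x)=0$ \cite{FS,GS}. We measure the error by the merit function of \cite{TFY2},
\[
u(x)=\sup_{z\in\R^n}\min_i\,\{f_i(x)-f_i(z)\},
\]
which is the largest amount by which all objectives can still be improved together.

\begin{lemma}\label{merit}
Under Assumption \ref{ass}, the following statements hold:
\begin{enumerate}
\item[\rm(i)] $\Vert v(x)\Vert^2/(2L)\leq u(x)\leq\Vert v(x)\Vert^2/(2\mu)$;
\item[\rm(ii)] if $F(z)\preceq_KF(x)$, then $\Vert z-x\Vert^2\leq8u(x)/\mu$;
\item[\rm(iii)] if $f_i(z)\leq f_i(x)-c$ for all $i$, then $u(z)\leq u(x)-c$;
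\item[\rm(iv)] $u(x+v(x)/L)\leq(1-1/\kappa)u(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The step $v(x)/L$ lowers each objective by at least $\Vert v(x)\Vert^2/(2L)$. A convex combination of the objectives has gradient $-v(x)$ at $x$, so it cannot be lowered by more than $\Vert v(x)\Vert^2/(2\mu)$. This proves (i). For (ii), apply strong convexity at the midpoint of $x$ and $z$. Statement (iii) follows from the definition, and (iv) from the first sentence of this proof, (i) and (iii).
\end{proof}

The next definition describes the methods to be compared. By \emph{local information at $x$} we mean the germ of $F$ at $x$, which includes its value and all of its existing derivatives there.

\begin{definition}\label{def}
Let $B\geq1$ be an integer. In a \emph{$B$-bit method}, a stepsize strategy supplies at iteration $k$ a word $b_k\in\{0,1\}^B$, which may depend on $F$ in any way. The point $x^{k+1}$ is an arbitrary prescribed function of $x^0,\dots,x^k$, of the local information at these points, and of $b_0,\dots,b_k$. The method is a \emph{descent method} if it always gives $F(x^{k+1})\preceq_KF(x^k)$.

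We denote by $N_B(m,\kappa,\varepsilon)$ the least $N$ for which some $B$-bit descent method, knowing $\mu$ and $L$, achieves $u(x^N)\leq\varepsilon u(x^0)$ for all $n$, all $x^0$ and all problems with $m$ objectives satisfying Assumption \ref{ass}.
\end{definition}

\begin{remark}
In \eqref{iter}, the word $b_k$ may be the number of Armijo reductions, or the floating point stepsize returned by a Wolfe search. The line search may inspect any number of trial points. Memory and arithmetic are unrestricted. Thus conjugate gradient, Barzilai-Borwein, quasi-Newton and Newton methods with such stepsizes are all covered. The methods of \cite{TFY,SP,CTY,NFY} are not, since they retain Jacobians from points outside a descent sequence.
\end{remark}

Directions of the form \eqref{cg} with $\beta_k\geq0$, such as those of \cite{BCL}, cannot attain \eqref{three} even for $m=2$. This is shown by the following example, in which the rate tends to $1-2/\kappa$ as $\Vert x^0\Vert\to1/\mu$. It uses the imbalance of curvatures discussed for steepest descent in \cite{CTY}.

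\begin{proposition}\label{plane}
Let $e\in\R^2$ be a unit vector, $f_1(x)=\frac\mu2\Vert x\Vert^2-\langle e,x\rangle$ and $f_2(x)=\frac L2\Vert x\Vert^2-\langle e,x\rangle$. Suppose that $x^0$ is not parallel to $e$, $\Vert x^0\Vert>2/L$ and $\langle e,x^0\rangle\geq\mu\Vert x^0\Vert^2$. Then every descent sequence given by \eqref{iter} and \eqref{cg} with $\alpha_k,\beta_k\geq0$ satisfies
\[
\Vert v(x^k)\Vert\geq\Big(1-\frac{2}{L\Vert x^0\Vert}\Big)^k\Vert v(x^0)\Vert.
\]
\end{proposition}
\begin{proof}
Let $\phi_k$ be the angle from $e$ to $x^k$, oriented so that $0<\phi_0<\pi/2$, and let $t_k=\langle e,x^k\rangle/\Vert x^k\Vert^2$. If $\mu\leq t_k\leq L$, then $v(x^k)=e-t_kx^k$ is orthogonal to $x^k$ and has norm $|\sin\phi_k|$. Assume inductively that up to index $k$ the angles are positive and nonincreasing, the norms are nondecreasing, and $\mu\leq t_j<L/2$.

Then $\langle v(x^j),x^k\rangle\geq0$ for $j\leq k$, so the step $s=x^{k+1}-x^k$ has $\langle s,x^k\rangle\geq0$. Descent of $f_2$ reads
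\[
(L-t_k)\langle x^k,s\rangle-\langle v(x^k),s\rangle+\tfrac L2\Vert s\Vert^2\leq0.
\]
Hence $\langle v(x^k),s\rangle\geq0$ and $\Vert s\Vert\leq2\sin\phi_k/L$. It follows that $\Vert x^{k+1}\Vert\geq\Vert x^k\Vert$ and
$0\leq\phi_k-\phi_{k+1}\leq2\sin\phi_k/(L\Vert x^0\Vert)<\phi_k$.
Since $f_2(x^k)=\Vert x^k\Vert^2(L/2-t_k)$ does not increase, $t_k\leq t_{k+1}\leq1/\Vert x^0\Vert<L/2$. This completes the induction and gives the rate.
\end{proof}

\section{A descent method with priced models and its properties}

One run of the method halves a known upper bound on $u$. Suppose that $u(x^0)\leq2\gamma$. After replacing $F(x)$ by $\gamma^{-1}F(\sqrt{\gamma/L}\,x)$, we may assume that
\begin{equation}\label{norm}
L=1,\qquad\mu=1/\kappa,\qquad u(x^0)\leq2,
\end{equation}
and the aim is to reach $u\leq1$. By Lemma \ref{merit}(ii), the initial level set lies in the closed ball $Z_{-1}$ with center $x^0$ and radius $4\sqrt\kappa$. We use the constants
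\[
\lambda=m^{1/3},\qquad\tau=\frac1{800\sqrt{\lambda\kappa}},\qquad M=2500\lambda\tau,
\]
and the functions
\begin{gather*}
r(\omega)=\frac12\min\{1,\exp(\omega-2\lambda)\},\qquad H(\omega)=\frac12\int_0^\omega r(t)\,dt,\\
\psi(\sigma)=-\ln\Big(1+\frac{256\kappa}{\sigma}\Big).
\end{gather*}
Here $H$ is convex and increasing, and $\psi$ is concave and increasing.

Let $l_i^x(z)=f_i(x)+\langle\nabla f_i(x),z-x\rangle$. A \emph{model} of $f_i$ is a convex combination $a$ of such tangents taken at iterates. Its \emph{error} at $x$, and its \emph{margin} from $x$ to $z$, are
\[
\omega_i(a,x)=\frac{f_i(x)-a(x)}{\tau}\geq0,\qquad\sigma_i(a,x;z)=f_i(x)-a(z)+H(\omega_i(a,x)).
\]
We call $a$ \emph{admissible at $x$} if $l_i^x$ has weight at least $r(\omega_i(a,x))$ in it. Mixing an admissible model with $l_i^x$ preserves admissibility. By \cite[Theorem 2.1.5]{Nes} and Jensen's inequality, every model satisfies
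\begin{equation}\label{coco}
\Vert\nabla f_i(x)-\nabla a\Vert^2\leq2\big(f_i(x)-a(x)\big).
\end{equation}

\begin{algorithm}\label{alg}
{\bf [descent method with priced models]}
\begin{enumerate}
\item[{\rm Step 1.}] Set $a_i=l_i^{x^0}$ for all $i$, and $k=0$.

\item[{\rm Step 2.}] Write $x=x^k$ and let
\[
Z_k=\big\{z\in Z_{k-1}\mid\max\{a_i(z),l_i^x(z)\}\leq f_i(x)-1\text{ for all }i\big\}.
\]
If $Z_k=\emptyset$, STOP.

\item[{\rm Step 3.}] Find the maximizer $z^k$ of the strongly concave problem
\begin{equation}\label{sub}
\Psi_k=\max_{z\in Z_k}\Big\{\sum_{i=1}^m\psi\Big(\min_{0\leq t_i\leq1}\sigma_i\big((1-t_i)a_i+t_il_i^x,x;z\big)\Big)-\frac M2\Vert z-x^0\Vert^2\Big\}.
\end{equation}
Choose minimizers $t_i$ at $z^k$ such that $z^k$ remains the maximizer when they are held fixed. Replace $a_i$ by $(1-t_i)a_i+t_il_i^x$, and put
\[
\omega_i=\omega_i(a_i,x),\quad r_i=r(\omega_i),\quad\sigma_i=\sigma_i(a_i,x;z^k),\quad\pi_i=\psi'(\sigma_i).
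\]

\item[{\rm Step 4.}] Set $d^k=z^k-x^k$, $W=\sum_i\pi_ir_i$ and $\bar\alpha=\tau\min\{1,2\lambda/W\}$.

\item[{\rm Step 5.}] Find $\alpha_k\in(0,\bar\alpha]$ and the models $a_i^+$ by the line search below.

\item[{\rm Step 6.}] Set $x^{k+1}=x^k+\alpha_kd^k$, $a_i=a_i^+$ and $k=k+1$. Go to Step 2.
\end{enumerate}
\end{algorithm}

The choice in Step 3 is possible by the optimality conditions for \eqref{sub}. Indeed, the minimizers $t_i$ form an interval, so by Danskin's theorem every supergradient of the $i$-th inner minimum is the gradient associated with one of them.

\subsection*{Wolfe-type line search}
For a trial stepsize $\alpha$, let $x^+=x+\alpha d^k$ and define
\begin{equation}\label{update}
\begin{aligned}
a_i'&=a_i+r_i\big(l_i^{x^+}-l_i^x\big),&\qquad\omega_i'&=\omega_i(a_i',x^+),\\
\delta_i&=2\big(r(\omega_i')-r_i\big)_+,&a_i^+&=(1-\delta_i)a_i'+\delta_il_i^{x^+}.
\end{aligned}
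\end{equation}
The improvement of the models at $z^k$, net of the price of their errors, is
\[
\Lambda_i=(a_i^+-a_i)(z^k)+H(\omega_i)-H\big(\omega_i(a_i^+,x^+)\big),\qquad\Lambda=\sum_i\pi_i\Lambda_i.
\]
Put
\[
\Theta(\alpha)=\max\Big\{\Lambda,\ 2+2\max_i\frac{\langle\nabla f_i(x^+),d^k\rangle}{\sigma_i}\Big\}.
\]
The stepsize is accepted if
\begin{subequations}
\begin{align}
&\Theta(\alpha)\leq1,\label{w1}\\
&\Theta(\alpha)\geq1/2\quad\text{or}\quad\alpha=\bar\alpha.\label{w2}
\end{align}
\end{subequations}
Both tests use only the values and slopes of the objectives on the search line.

We first collect the consequences of Step 3. The definition of $Z_k$ gives $\sigma_i\geq1$, hence $0<\pi_i\leq1$. Since $t_i=1$ is allowed in \eqref{sub},
\begin{equation}\label{slope}
\langle\nabla f_i(x),d^k\rangle\leq-\sigma_i.
\end{equation}
Further mixing with $l_i^x$ cannot lower the margin at $z^k$. Differentiating with respect to the mixing weight, we get
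\begin{equation}\label{price}
(l_i^x-a_i)(z^k)\leq-\omega_iH'(\omega_i)=-\omega_ir_i/2.
\end{equation}

The next lemma is the main estimate. It bounds the change in the gradient of a model by the improvement of that model.

\begin{lemma}\label{one}
Suppose that $a_i$ is admissible at $x$. Let $0<\alpha\leq\tau$, $\beta=\alpha/\tau$,
\[
y_i=\nabla f_i(x^+)-\nabla f_i(x)\quad\text{and}\quad D_i=\nabla f_i(x^+)-\nabla a_i'.
\]
Then $a_i^+$ is admissible at $x^+$, $\nabla a_i^+-\nabla a_i=r_iy_i+\delta_iD_i$, and
\begin{enumerate}
\item[\rm(i)] $r_i\Vert y_i\Vert^2\leq4\alpha\Lambda_i$ and $r_i\langle y_i,d^k\rangle\leq4\Lambda_i$;
\item[\rm(ii)] $\Lambda_i\geq\frac{1}{16}r_i\min\{1,\beta\omega_ir_i\}$;
\item[\rm(iii)] $\delta_i\Vert D_i\Vert\leq10\sqrt{\lambda\tau}\,\Lambda_i$;
\item[\rm(iv)] if $\omega_i<2\lambda$, then $\Vert D_i\Vert^2\leq2\tau(2\lambda+4\Lambda_i)$.
\end{enumerate}
\end{lemma}
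\begin{proof}
In this proof we drop the index $i$ and write $z=z^k$, $l=l^x$, $l^+=l^{x^+}$ and $r=r(\omega)$. Admissibility ensures that $a'$ is a model. The error of $a^+$ is $(1-\delta)\omega'\leq\omega'$, and the weight of $l^+$ in $a^+$ is at least $r+\delta(1-r)\geq r+\delta/2\geq r(\omega')$. So $a^+$ is admissible. The formula for its gradient follows from \eqref{update}.

Let $p=(l^+-l)(z)$. The affine function $l^+-l$ is nonpositive at $x$. With \eqref{coco}, this gives
\begin{equation}\label{pb}
\tfrac12\Vert y\Vert^2\leq(l^+-l)(x^+)\leq\alpha p,\qquad p\geq(1-\alpha)\langle y,d^k\rangle\geq\tfrac12\langle y,d^k\rangle.
\end{equation}
Consider the affine function
\[
E=l^+-a'=(l-a)+(1-r)(l^+-l).
\]
It satisfies $E(x)\leq\tau\omega$ and $E(x^+)=\tau\omega'$. Evaluating at $x^+=(1-\alpha)x+\alpha z$, we obtain from \eqref{price} and \eqref{pb}
\begin{equation}\label{Del}
\Delta:=\omega'-\omega\leq\beta\,(p-\omega r/2).
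\end{equation}
Moreover,
\[
\Lambda\geq rp+\delta E(z)+H(\omega)-H(\omega').
\]

Suppose that $\Delta>0$. Then $p\geq\Delta+\omega r/2$ by \eqref{Del}. Also $\alpha E(z)=E(x^+)-(1-\alpha)E(x)\geq\tau\Delta$, so $E(z)\geq\Delta$. Since $r(\omega')=r+\delta/2$ and $H(\omega')-H(\omega)\leq r(\omega')\Delta/2$, we have $\Lambda\geq rp-r\Delta/2+3\delta\Delta/4$. Therefore
\begin{equation}\label{up}
\Lambda\geq rp/2\geq\omega r^2/4\qquad\text{and}\qquad\Lambda\geq r(\omega')\Delta/2.
\end{equation}

Suppose that $\Delta\leq0$. Then $\delta=0$. Since $r(\omega-t)\geq r\exp(-t)$ for $t\geq0$,
\[
\Lambda\geq rp+\frac r2\big(1-\exp(\Delta)\big)\geq rp+\frac r4\min\{1,-\Delta\}.
\]
By \eqref{Del}, either $p\geq\omega r/4$ or $-\Delta\geq\beta\omega r/4$.

In both cases (ii) holds and $\Lambda\geq rp/2$. The latter inequality and \eqref{pb} give (i).

For (iii) we may assume that $\delta>0$. Then $\omega<2\lambda$, $\Delta>0$ and $\delta\leq2r(\omega')\min\{1,\Delta\}$. By \eqref{coco}, $\Vert D\Vert^2\leq2\tau\omega'\leq2\tau(2\lambda+\Delta)$. As $\min\{1,\Delta\}^2(2\lambda+\Delta)\leq3\lambda\Delta^2$, \eqref{up} yields
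\[
\delta\Vert D\Vert\leq2r(\omega')\Delta\sqrt{6\lambda\tau}\leq10\sqrt{\lambda\tau}\,\Lambda.
\]
For (iv), either $\omega'\leq2\lambda$, or $r(\omega')=1/2$ and \eqref{up} gives $\Delta\leq4\Lambda$. Now apply \eqref{coco}.
\end{proof}

\begin{proposition}\label{well}
Under \eqref{norm}, Algorithm \ref{alg} is well defined and has the following properties:
\begin{enumerate}
\item[\rm(i)] $f_i(x^{k+1})\leq f_i(x^k)-\alpha_k\sigma_i/2$ for all $i$;
\item[\rm(ii)] the sufficient descent condition $h(x^k,d^k)\leq\frac14h(x^k,v(x^k))$ holds;
\item[\rm(iii)] bisection finds an acceptable stepsize in $O(\ln(m\kappa))$ trials;
\item[\rm(iv)] if the algorithm stops at $x^k$, then $u(x^k)\leq1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The models remain admissible by Lemma \ref{one}. Condition \eqref{w1} gives $\langle\nabla f_i(x^+),d^k\rangle\leq-\sigma_i/2$, which implies (i) by convexity. By \eqref{slope}, $h(x^k,d^k)\leq-1$, while $\Vert v(x^k)\Vert^2\leq2u(x^k)\leq4$. This proves (ii).

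All iterates, trial points and points $z^k$ lie in $Z_{-1}$. Hence the values of $l_i^{x^+}-l_i^x$ and $l_i^x-a_i$ at $x^+$ and at $z^k$ are of size $O(\kappa)$ and are $O(\kappa)$-Lipschitz in $\alpha$. The slopes $\langle\nabla f_i(x^+),d^k\rangle$ are also $O(\kappa)$-Lipschitz. Since $r$ and $H$ are $1$-Lipschitz and $\pi_i\leq1\leq\sigma_i$, the Lipschitz constant of $\Theta$ is bounded by a polynomial in $m$ and $\kappa$. By \eqref{slope}, $\Theta(0)=0$. So either $\bar\alpha$ is accepted, or $\Theta(\bar\alpha)>1$ and bisection reaches a value of $\Theta$ in $[1/2,1]$ within $O(\ln(m\kappa))$ trials.

Finally, models are minorants and the objectives do not increase. Thus $Z_k$ contains every $z$ with $f_i(z)\leq f_i(x^k)-1$ for all $i$, which proves (iv).
\end{proof}

\section{Global convergence and complexity of the method}

A step of length $\tau$ makes progress in the objectives. We show that every shorter step lowers the optimal value of the subproblem by a fixed amount.

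\begin{proposition}\label{pot}
Assume \eqref{norm} and $Z_{k+1}\neq\emptyset$. Then $\Psi_{k+1}\leq\Psi_k$. If $\alpha_k<\tau$, then $\Psi_{k+1}\leq\Psi_k-1/128$.
\end{proposition}
\begin{proof}
We use the notation of iteration $k$, with $\alpha=\alpha_k$. The concave quadratic function
\[
P(z)=\sum_i\pi_i\sigma_i(a_i,x;z)-\frac M2\Vert z-x^0\Vert^2
\]
has the same gradient at $z^k$ as the objective of \eqref{sub} with the $t_i$ fixed. Hence
\begin{equation}\label{conc}
P(z)\leq P(z^k)-\frac M2\Vert z-z^k\Vert^2\quad\text{for all }z\in Z_k\supset Z_{k+1}.
\end{equation}
For each $i$ let $\hat a_i$ be either $a_i^+$ or $l_i^{x^+}$. Both are available in the inner minimum of the next subproblem. Bound $\psi$ by its tangent at $\sigma_i$, use \eqref{conc}, and maximize over $z$. This gives
\begin{equation}\label{master}
\Psi_{k+1}\leq\Psi_k-\sum_i\pi_i\big(\sigma_i-\sigma_i(\hat a_i,x^+;z^k)\big)+\frac1{2M}\Big\Vert\sum_i\pi_i(\nabla\hat a_i-\nabla a_i)\Big\Vert^2.
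\end{equation}
Note that
\[
\sigma_i-\sigma_i(a_i^+,x^+;z^k)=\Lambda_i+f_i(x)-f_i(x^+)\geq\Lambda_i\geq0.
\]
By the Cauchy-Schwarz inequality, Lemma \ref{one}(i) and $\alpha W\leq2\lambda\tau$,
\[
\Big\Vert\sum_i\pi_ir_iy_i\Big\Vert^2\leq W\sum_i\pi_ir_i\Vert y_i\Vert^2\leq8\lambda\tau\Lambda.
\]
Since $\Lambda\leq1$ by \eqref{w1}, Lemma \ref{one}(iii) now gives
\begin{equation}\label{pert}
\Big\Vert\sum_i\pi_ir_iy_i\Big\Vert+\sum_i\pi_i\delta_i\Vert D_i\Vert\leq13\sqrt{\lambda\tau\Lambda}.
\end{equation}
Taking $\hat a_i=a_i^+$ for all $i$ in \eqref{master}, we obtain
\begin{equation}\label{half}
\Psi_{k+1}\leq\Psi_k-\Lambda+\frac{169}{5000}\Lambda\leq\Psi_k-\frac\Lambda2.
\end{equation}
This proves the first assertion, and the second one whenever $\Lambda\geq1/64$. If $\alpha<\tau$ and $\Lambda<1/2$, then \eqref{w2} leaves two cases.

\emph{Case 1: $\alpha=\bar\alpha<\tau$.} Then $W>2\lambda$ and $\beta=2\lambda/W$. As $\pi_i\leq1$, the indices with $r_i\geq W/(2m)$ contribute at least $W/2$ to the sum $W$. For such an index, $r_i>\lambda^{-2}>\exp(-\lambda)$, so $\omega_i\geq\lambda$ and
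\[
\beta\omega_ir_i\geq\lambda^2/m=1/\lambda.
\]
Lemma \ref{one}(ii) gives $\Lambda\geq W/(32\lambda)\geq1/16$.

\emph{Case 2: $\langle\nabla f_j(x^+),d^k\rangle\geq-3\sigma_j/4$ for some $j$.} By \eqref{slope},
\[
\sigma_j\leq4\langle y_j,d^k\rangle\leq4\Vert d^k\Vert^2\leq256\kappa,
\]
so $\pi_j\sigma_j\geq1/2$. If $\omega_j\geq2\lambda$, then $r_j=1/2$ and Lemma \ref{one}(i) gives $\Lambda\geq\pi_j\sigma_j/32\geq1/64$.

If $\omega_j<2\lambda$, take $\hat a_j=l_j^{x^+}$ and $\hat a_i=a_i^+$ for $i\neq j$. Then
\[
\sigma_j(\hat a_j,x^+;z^k)=-(1-\alpha)\langle\nabla f_j(x^+),d^k\rangle\leq3\sigma_j/4,
\]
so the first sum in \eqref{master} is at least $1/8$. Moreover $\nabla\hat a_j-\nabla a_j=r_jy_j+D_j$, and Lemma \ref{one}(iv) gives $\pi_j^2\Vert D_j\Vert^2\leq2\tau(2\lambda+4)\leq12\lambda\tau$. By \eqref{pert}, the norm in \eqref{master} is at most $17\sqrt{\lambda\tau}$. Therefore $\Psi_k-\Psi_{k+1}\geq1/8-289/5000>1/128$.
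\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold. If $u(x^0)\leq2\gamma$, then Algorithm \ref{alg} stops at a point with $u\leq\gamma$ after at most
\begin{equation}\label{count}
6400\,m^{1/6}\sqrt\kappa+128\,m\ln(1+256\kappa)+1
\end{equation}
iterations. Starting with $2\gamma=\Vert v(x^0)\Vert^2/(2\mu)$ and halving $\gamma$ after each run, we reach $u\leq\varepsilon u(x^0)$ in at most $\lceil\log_2(\kappa/\varepsilon)\rceil$ runs.
\end{theorem}
\begin{proof}
Assume \eqref{norm}. A step with $\alpha_k=\tau$ lowers $u$ by at least $\tau/2$, by Proposition \ref{well}(i) and Lemma \ref{merit}(iii). So there are at most $4/\tau=3200\sqrt{\lambda\kappa}$ such steps. As long as $Z_k\neq\emptyset$,
\[
0\geq\Psi_k\geq-m\ln(1+256\kappa)-8M\kappa,\qquad8M\kappa=25\sqrt{\lambda\kappa}.
\]
By Proposition \ref{pot}, the number of other steps is at most $1+128\,m\ln(1+256\kappa)+3200\sqrt{\lambda\kappa}$. This proves \eqref{count}. By Lemma \ref{merit}(i), the first value of $2\gamma$ lies between $u(x^0)$ and $\kappa u(x^0)$, which gives the last statement.
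\end{proof}

\begin{remark}
The constraints need not accumulate. After Step 3, one may replace $Z_k$ by the larger set $\{z\in Z_{-1}\mid\langle\nabla P(z^k),z-z^k\rangle\leq0\}$. Inequality \eqref{conc} and Proposition \ref{well}(iv) remain valid, and the storage is then $O(mn)$, as for one Jacobian.
\end{remark}

\section{A matching lower bound}

In this section we prove that Theorem \ref{upper} cannot be improved by more than logarithmic factors when $m\leq\kappa$.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for all $m,B\geq1$, $\kappa\geq2$ and $0<\varepsilon<1/6$,
\[
N_B(m,\kappa,\varepsilon)\geq\frac cB\min\{\kappa,\ m+m^{1/6}\sqrt\kappa\}.
\]
\end{theorem}

The hard problem consists of $J$ blocks which must be crossed one after another. In each block there is a hidden chain of $p$ coordinates. Until the chain has been explored, most objectives have a large gradient in a private coordinate. A sharp bend in such an objective can then be compensated by a small change of the solution, so we can afford $p$ bends per block. A method must either explore the chain or be stopped by the bends.

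\subsection*{The hard problems}
We use two smoothing functions. The first is
\[
\smax(a_1,\dots,a_q)=\max\Big\{\langle t,a\rangle-\tfrac12\Vert t\Vert^2\ \Big|\ t\geq0,\ \textstyle\sum_jt_j=1\Big\}.
\]
It is convex, nondecreasing and $1$-smooth, its gradient lies in the simplex, and $\max_ja_j-\frac12\leq\smax(a)\leq\max_ja_j$. The maximizer has the form $t_j=(a_j-a_*)_+$ with $a_*\geq\max_ja_j-1$. Hence deleting an entry that is more than $1$ below the largest one does not change the value. The second function is
\[
\rho(a)=\max_{0\leq t\leq1}\big\{ta-\tfrac12t^2\big\},\qquad\rho_\eta(a)=\eta^2\rho(a/\eta^2).
\]
We have $a_+-\eta^2/2\leq\rho_\eta(a)\leq a_+$, and $\rho_\eta$ has slope $1$ on $[\eta^2,\infty)$.

Fix integers $J\geq1$ and $p\geq\nu\geq2$. Put
\[
g=18B,\qquad\eta=\sqrt{p/\nu},\qquad S=27Jp,\qquad\theta=1/500,
\]
and assume that
\begin{equation}\label{many}
m\geq8gp\nu.
\end{equation}
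A \emph{block} is a vector $\zeta=(s,y,w)\in\R\times\R^p\times\R^m$. Define
\begin{align*}
T(\zeta)&=\frac1\nu\Big(s+\smax\big(-\sqrt\nu\,y_1-3,\ -\sqrt\nu\,y_2-6,\ \dots,\ -\sqrt\nu\,y_p-3p\big)\Big),\\
\xi(\zeta)&=s-T(\zeta),\\
U_{i,c}(\zeta)&=T(\zeta)+\rho\big(\xi(\zeta)-c\big)+\frac4m\sum_{i'=1}^m\rho_\eta(\eta w_{i'})-\eta w_i.
\end{align*}
Here $7p<c\leq\infty$, and the term $\rho(\xi-c)$, which is the bend, is zero when $c=\infty$.

For $1\leq j\leq J$ and $1\leq q\leq p$, let the \emph{group} $G_{jq}$ consist of $g$ independent uniform draws from $\{1,\dots,m\}$. Put $c_{ij}=7p+\min\{q\mid i\in G_{jq}\}$, with $\min\emptyset=\infty$, and
\begin{equation}\label{Phi}
\begin{aligned}
\Phi_i(\zeta_1,\dots,\zeta_J)={}&\theta\smax\big(-S,\ -\xi(\zeta_1)-9p,\ \dots,\ -\xi(\zeta_J)-9Jp\big)\\
&+\sum_{j=1}^J\rho_\eta\big(U_{i,c_{ij}}(\zeta_j)\big).
\end{aligned}
\end{equation}

The function $T$ is convex and $1$-smooth, and $\Vert\nabla T\Vert,\Vert\nabla\xi\Vert\leq1$. The function
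\[
T+\rho(\xi-c)=\max_{0\leq t\leq1}\big\{(1-t)T+t(s-c)-\tfrac12t^2\big\}
\]
is convex, $2$-smooth and at most $\max\{T,s\}$, and its gradient has norm at most $1$. So $U_{i,c}$ is convex and $4$-smooth with $\Vert\nabla U_{i,c}\Vert\leq6\eta$, and $\rho_\eta\circ U_{i,c}$ is $40$-smooth. Different blocks have different variables. Therefore $\Phi_i$ is convex and $41$-smooth.

Each of the $J(1+p+m)$ scalar arguments of $\Phi_i$ will be called a \emph{coordinate}. To hide them, we give each coordinate $a$ its own variable $x_a\in\R^D$ and an independent uniform \emph{sign vector} $e_a\in\{\pm D^{-1/2}\}^D$. For $x=(x_a)_a$, let coordinate $a$ take the value $\langle e_a,x_a\rangle$, and denote the resulting blocks by $\zeta_j(x)$. Our objectives are
\[
f_i(x)=\Phi_i\big(\zeta_1(x),\dots,\zeta_J(x)\big)+\frac\mu2\Vert x\Vert^2,\qquad\mu=\frac{41}{\kappa-1}.
\]
They satisfy Assumption \ref{ass} with $L=\kappa\mu$. Other values of $\mu$ are obtained by scaling $F$. We start at $x^0=0$ and write $\xi_j(x)=\xi(\zeta_j(x))$.

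At $\zeta=0$ we have $\xi=-T=-U_{i,c}=3.5/\nu$. So we can fix $0<\delta\leq1/(2\sqrt\nu)$ such that
\begin{equation}\label{small}
0<\xi(\zeta)<2\quad\text{and}\quad U_{i,c}(\zeta)<0
\end{equation}
whenever all coordinates of $\zeta$ have absolute value at most $\delta$. Such coordinates and blocks are called \emph{small}. Since $f_i(0)\leq-9\theta p$ and $\Phi_i\geq-\theta(S+\frac12)$,
\begin{equation}\label{total}
f_i(0)-f_i(x)\leq\theta S-\frac\mu2\Vert x\Vert^2\quad\text{for all }x\text{ and }i.
\end{equation}

\begin{lemma}\label{comp}
There is an absolute constant $C_0$ with the following property. Suppose that either
\begin{enumerate}
\item[\rm(a)] $\kappa\geq C_0J^2p\,(p/\nu+g\nu)$, or
\item[\rm(b)] $J=1$, $\nu=12000$ and $\kappa\geq C_0gp$.
\end{enumerate}
Then $\xi_J(x)<8p$ implies $u(x)\geq\theta S/6\geq u(0)/6$.
\end{lemma}
\begin{proof}
We construct a point $x^*$ with each $x_a^*$ parallel to $e_a$. In every block take $s=S$. Take $w_i=2S/\eta$ if $i$ belongs to a group of this block, and $w_i=0$ otherwise. By \eqref{many}, the third term of $U_{i,c}$ is at most $8gpS/m\leq S/\nu$.

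In case (a), take all $y_r=2S/\sqrt\nu$. Then $T\leq-S/\nu$ and $\xi\geq S$. If $c_{ij}=\infty$, then $U_{i,c_{ij}}\leq T+S/\nu\leq0$. Otherwise $U_{i,c_{ij}}\leq S+S/\nu-2S\leq0$. Thus $\Phi_i\leq-\theta S$, and $\Vert x^*\Vert^2\leq JS^2(1+4p/\nu+4g\nu)$.

In case (b), take $y=0$. Then $T\leq S/\nu$, $-\xi-9p\leq-S$ and $U_{i,c_{i1}}\leq2S/\nu=\theta S/12$. Thus $\Phi_i\leq-\frac{11}{12}\theta S$, and $\Vert x^*\Vert^2\leq S^2(1+4g\nu)$.

For $C_0$ large enough, $\frac\mu2\Vert x^*\Vert^2\leq\theta S/12$ in both cases, so $f_i(x^*)\leq-\frac56\theta S$. If $\xi_J(x)<8p$, then $f_i(x)\geq-\theta(8p+9Jp+\frac12)\geq-\frac23\theta S$. Hence $u(x)\geq\theta S/6$. Finally, $u(0)\leq\theta S$ by \eqref{total}.
\end{proof}

\subsection*{The number of iterations}
Fix a $B$-bit method and an integer $N$. Extend its rule for $x^{k+1}$ arbitrarily to all inputs. For each problem, each of the $2^{BN}$ word sequences then determines a \emph{run} $x^0,\dots,x^N$. We call it a \emph{descent run} if no objective increases along it. Let $k_0=0$, and let $k_j$ be the first $k\leq N$ with $\xi_j(x^k)\geq8p$, or $\infty$ if there is none.

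\begin{lemma}\label{hide}
If $D$ is large enough, then with probability greater than $1/2$ every descent run has the following properties for $1\leq j\leq J$ and $k\leq N$:
\begin{enumerate}
\item[\rm(i)] if $k\leq k_j$, then blocks $j+1,\dots,J$ are small at $x^k$;
\item[\rm(ii)] if $k<k_{j-1}+p$, then the coordinate $y_p$ of block $j$ is small at $x^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F^{(a)}$ be obtained from $F$ by replacing coordinate $a$ by $0$ in every $\Phi_i$. Call $a$ \emph{idle} at $x$ if $F=F^{(a)}$ near $x$. For fixed words, the run on $F^{(a)}$ is independent of $e_a$. If $a$ is idle at $x^0,\dots,x^{k-1}$, then $x^k$ is also the $k$-th point of that run. In a descent run, $\Vert x^k\Vert^2\leq2\theta S/\mu$ by \eqref{total}. By Hoeffding's inequality, at a point with this norm bound that is independent of $e_a$, coordinate $a$ fails to be small with probability at most $2\exp(-D\delta^2\mu/(4\theta S))$.

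Take a union bound over words, coordinates and $k$. For large $D$, with probability greater than $1/2$, the following holds in every descent run: a coordinate that is idle at $x^0,\dots,x^{k-1}$ is small at $x^k$.

Suppose that $\xi_j(x)<8p$ and that a block $j'>j$ is small at $x$. By \eqref{small}, its term in the sum in \eqref{Phi} vanishes near $x$, and its entry in $\smax$ is more than $p$ below that of block $j$. This remains true if one of its coordinates is replaced by $0$. So all its coordinates are idle, and (i) follows by induction on $k$.

In particular, all coordinates of block $j$ are idle before time $k_{j-1}$ and small up to that time. If $y_r,\dots,y_p$ are small, then the entries for $y_{r+1},\dots,y_p$ in the definition of $T$ are at least $2$ below that for $y_r$. These coordinates are therefore idle. By induction on $r$, the coordinates $y_r,\dots,y_p$ are small up to time $k_{j-1}+r-1$. This proves (ii).
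\end{proof}

\begin{proposition}\label{slow}
Let $N=\lfloor Jp/16\rfloor$. For some choice of $D$, the sign vectors and the groups, every descent run has $\xi_J(x^N)<8p$.
\end{proposition}
\begin{proof}
Fix the words and the sign vectors, and order the pairs $(j,q)$ lexicographically. Let $F^{jq}$ be the problem in which all groups from $(j,q)$ on are empty. We define a set $V_{jq}$ of objectives using the run on $F^{jq}$.

If that run never has $\xi_j\geq7p+q$, let $V_{jq}=\{1,\dots,m\}$. Otherwise let $x'$ be its first point with this property, let $x$ be the preceding point, and put
\[
\Delta_i=f_i^{jq}(x)-f_i^{jq}(x').
\]
Let $w$ refer to block $j$ at $x'$. We obtain $V_{jq}$ by removing from $\{1,\dots,m\}$:
\begin{enumerate}
\item[(1)] the $\lceil m/4\rceil$ indices with the largest $\Delta_i$, with ties broken by index;
\item[(2)] the indices with $w_i>\frac4m\sum_{i'}(w_{i'})_+$, of which there are at most $m/4$;
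\item[(3)] the members of $G_{j1},\dots,G_{j,q-1}$, of which there are at most $gp\leq m/16$.
\end{enumerate}
As $m\geq16$, we have $|V_{jq}|\geq3m/8$. Call $(j,q)$ \emph{lucky} if $G_{jq}\cap V_{jq}=\emptyset$.

The set $V_{jq}$ depends only on earlier groups. Given these, $(j,q)$ is lucky with probability at most $(5/8)^g\leq2^{-12B}$. The probability that some word sequence has at least $Jp/4$ lucky pairs is therefore at most
\[
2^{BN}\cdot2^{Jp}\cdot2^{-3BJp}<1/2.
\]
So we can choose a problem for which the conclusions of Lemma \ref{hide} hold and every word sequence has fewer than $Jp/4$ lucky pairs.

Suppose that a descent run on this problem has $\xi_J(x^N)\geq8p$. By Lemma \ref{hide}(i), $0=k_0<k_1<\dots<k_J\leq N$. Call block $j$ \emph{fast} if $k_j-k_{j-1}<p$. At least $15J/16$ blocks are fast. We say that $(j,q)$ is \emph{met} at the first $k$ with $\xi_j(x^k)\geq7p+q$. Then $k_{j-1}<k\leq k_j$, so all pairs met at the same $k$ belong to one block. Let
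\[
A_k=\frac1m\sum_{i=1}^m\big(f_i(x^{k-1})-f_i(x^k)\big).
\]
We claim that if block $j$ is fast and $(j,q)$ is met at $k$ and is not lucky, then
\begin{equation}\label{claim}
\xi_j(x^k)-7p-q\leq8A_k+\tfrac12.
\end{equation}

At $x^0,\dots,x^{k-1}$ we have $\xi_j<7p+q$, and the later blocks are small. Hence $F=F^{jq}$ near these points. The two runs thus agree up to time $k$, and $x=x^{k-1}$, $x'=x^k$ in the definition of $V_{jq}$.

Evaluate block $j$ at $x^k$. By Lemma \ref{hide}(ii), $y_p$ is small, so $\nu T\geq s-4p=\xi+T-4p$. Since $\xi\geq7p$, we get $T\geq3p/\nu=3\eta^2$. Take $i\in G_{jq}\cap V_{jq}$. It was not removed in (2), so
\[
\eta w_i\leq\frac4m\sum_{i'}\rho_\eta(\eta w_{i'})+2\eta^2,\qquad\text{hence}\qquad U_{i,\infty}\geq\eta^2.
\]
It was not removed in (3), so its threshold in block $j$ is $7p+q$ in $F$ and $\infty$ in $F^{jq}$. The later blocks are still small at $x^k$, and $\rho_\eta$ has slope $1$ beyond $\eta^2$. Consequently,
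\[
f_i(x^k)-f_i^{jq}(x^k)=\rho(\xi-7p-q)\geq\xi-7p-q-\tfrac12.
\]
Since $f_i$ does not increase, $\Delta_i\geq\xi-7p-q-\frac12$. The same bound then holds for all indices removed in (1). At least $m/8$ of them belong to no group of block $j$, and for such an index $i'$ the number $\Delta_{i'}$ is the true decrease of $f_{i'}$. No other objective increases. This proves \eqref{claim}.

Apply \eqref{claim} to the smallest $q$ such that $(j,q)$ is met at $k$ and is not lucky. Every pair $(j,q')$ met at $k$ has $7p+q'\leq\xi_j(x^k)$. It follows that at most $8A_k+2$ pairs that are not lucky are met at time $k$ in a fast block. Now count all pairs in fast blocks, using $\sum_kA_k\leq\theta S$ from \eqref{total}:
\[
\frac{15}{16}Jp\leq\frac14Jp+2N+8\theta S\leq\Big(\frac14+\frac18+\frac{216}{500}\Big)Jp.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{comp} and Proposition \ref{slow}, $N_B(m,\kappa,\varepsilon)\geq Jp/16$ whenever \eqref{many} and one of (a), (b) hold. Below, $c_1,c_2,\dots$ are small absolute constants.

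First take $J=1$, $\nu=12000$ and $p=\lfloor c_1\min\{m,\kappa\}/B\rfloor$. If $p\geq\nu$, then \eqref{many} and (b) hold. If $p<\nu$, use the trivial bound $N_B\geq1$. In either case,
\begin{equation}\label{lin}
N_B(m,\kappa,\varepsilon)\geq c_2\min\{m,\kappa\}/B.
\end{equation}

Next suppose that $m\geq64g$, and take
\[
\nu=\big\lfloor(m/(8g))^{1/3}\big\rfloor,\qquad p=\nu^2,\qquad J=\big\lfloor c_3\sqrt{\kappa/m}\big\rfloor.
\]
If $J=0$, then $m>c_3^2\kappa$ and \eqref{lin} already proves the theorem. Otherwise \eqref{many} holds, and so does (a), because $J^2p(p/\nu+g\nu)=J^2\nu^3(1+g)\leq J^2m/4$. Hence
\[
N_B(m,\kappa,\varepsilon)\geq J\nu^2/16\geq c_4\,m^{1/6}\sqrt\kappa/B^{2/3}.
\]

Finally suppose that $m<64g$. Omit the sum in \eqref{Phi}, so that neither groups nor \eqref{many} are needed, and take $p=\nu=2$ and $J=\lfloor c_5\sqrt\kappa\rfloor$. We may assume that $J\geq1$. The proof of Lemma \ref{comp}(a) applies with $w=0$, and Lemma \ref{hide}(i) gives $k_J\geq J$. So $N_B(m,\kappa,\varepsilon)\geq c_6\sqrt\kappa\geq c_7m^{1/6}\sqrt\kappa/B$.

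Combining these bounds with \eqref{lin} completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $\mathcal T(m,\kappa)=\min\{\kappa,\ m+m^{1/6}\sqrt\kappa\}$. There are absolute constants $c,C>0$ such that, for all $m\geq1$, $\kappa\geq2$, $0<\varepsilon<1/6$ and $B\geq C\ln\kappa$,
\[
\frac cB\,\mathcal T(m,\kappa)\ \leq\ N_B(m,\kappa,\varepsilon)\ \leq\ C\,\mathcal T(m,\kappa)\,\ln\kappa\,\ln\frac\kappa\varepsilon.
\]
\end{theorem}
\begin{proof}
The first inequality is Theorem \ref{lower}. If $\mathcal T(m,\kappa)=\kappa$, the second follows from Lemma \ref{merit}(iv). Otherwise $m<\kappa$, and we use Theorem \ref{upper}. By Proposition \ref{well}(iii), the outcome of each line search is described by $O(\ln\kappa)$ bits. All other data of Algorithm \ref{alg} are computed from values and gradients at the iterates.
\end{proof}

\begin{remark}
By Lemma \ref{merit}(i), the same bounds hold, with other constants, for the stopping criterion $\Vert v(x^N)\Vert\leq\varepsilon\Vert v(x^0)\Vert$ whenever $\varepsilon<(6\kappa)^{-1/2}$.
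\end{remark}

\section{Conclusion}

Up to logarithmic factors, line search descent methods for strongly convex vector optimization have iteration complexity $\min\{\kappa,\ m+m^{1/6}\sqrt\kappa\}$. For a fixed number of objectives the order $\sqrt\kappa$ is attainable, although not by conjugate gradient directions with nonnegative parameters. As the number of objectives grows, descent has a cost that no choice of direction removes.

We have not determined the logarithmic factors. In particular, the lower bound does not contain a factor $\ln(1/\varepsilon)$, and it concerns problems of large dimension. Algorithm \ref{alg} uses $\mu$ and $L$, its constants were chosen for ease of proof, and we have not tested it numerically.

\end{document}
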